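# The price of an unknown horizon in adaptive linear-quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive control of an unknown linear system with quadratic cost when the controller is not told how long it will run. With a known horizon $T$, the local minimax regret is asymptotic to $2m\gamma\sqrt T$, where $m$ is the number of inputs and $\gamma$ is an explicit system constant. We prove that no horizon-free controller matches this benchmark at any stabilizable system with a nonzero state matrix. The ratio of the two optimal constants always lies between $3/(2\sqrt2)$ and $\sqrt2$, and both endpoints are sharp. It tends to the first when the effective state dimension is large relative to $m$, and to the second when $m$ is large relative to the rank of the state matrix. In the first regime, the optimal constant is approached by a controller that overshoots the certainty-equivalent gain. The same bounds hold for dynamic pricing with linear demand.

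**Keywords:** Adaptive control, Anytime regret, Dual control, Local minimax theory, Nuisance parameters

## 1 Introduction

A regulator is seldom told when it will be switched off. If the plant is unknown, the regulator must perturb it in order to learn, and the value of a perturbation depends on how long the resulting knowledge will be used. Two questions follow. Does ignorance of the horizon increase the leading term of the regret? If it does, by how much?

The conflict between learning and regulation goes back to Feldbaum (1960). For minimum-variance regulation, sharp logarithmic laws are known for horizon-free rules (Lai 1986; Guo 1995). For the linear-quadratic regulator, the optimal feedback does not identify the plant (Polderman 1986). Regret of order $\sqrt T$, up to logarithms, is achievable (Abbasi-Yadkori and Szepesvári 2011; Mania et al. 2019), and Simchowitz and Foster (2020) show that this order is unavoidable.

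Less is known about the coefficient of $\sqrt T$. Ziemann and Sandberg (2025) give lower bounds in system-theoretic terms. Wang and Janson (2021) find the exact asymptotics of one algorithm, and Liu (2026) classifies local minimax rates in structured models without matching the constants. Tsiamis et al. (2023, Open Problem 4) ask for matching instance-specific bounds, including in the state-feedback case. Colin et al. (2022) optimize exploration over a given horizon under an approximate regret model. A recent preprint (arXiv:2612.11287) studies sharp constants and caps on the probing variance in a related identification problem. We know of no earlier result that separates horizon-free from horizon-dependent linear-quadratic control.

The corresponding question has a history in online learning. Restarting at doubling times preserves a square-root bound at the cost of a factor $2+\sqrt2$; see Besson and Kaufmann (2018). This does not show that any loss is necessary. For prediction with two experts, a loss is necessary (Luo and Schapire 2014), and Harvey et al. (2020) determine it. In that problem the learner's actions do not affect what it observes. In control they do, and a change of gain made to correct an error also serves as an experiment.

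Several tools used here are established. Weighting nuisance-adjusted inverse information by the curvature of a loss is classical in optimal design (Pukelsheim 2006), and Wagenmaker et al. (2021) use curvature weighting for exploration in linear systems. The perturbation that preserves the closed loop, and the regression of inputs on states, are used by Simchowitz and Foster (2020). In pricing, den Boer and Zwart (2014) and Keskin and Zeevi (2014) measure information by the dispersion of actions about their running mean and enforce a minimum dispersion.

Let $c_{\rm fix}$ and $c_{\rm free}$ be the optimal coefficients of $\sqrt T$ with and without knowledge of $T$. We prove that
$$
\inf\frac{c_{\rm free}}{c_{\rm fix}}=\frac3{2\sqrt2}\approx1.061,
\qquad
\sup\frac{c_{\rm free}}{c_{\rm fix}}=\sqrt2,
$$
where the extrema are over stabilizable systems of all dimensions with nonzero state matrix.

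The lower endpoint comes from a tracking constraint. Regret is the sum of the nuisance-adjusted information collected and a term measuring the error of the time-averaged gain. A controller that knows $T$ needs this average to be efficient only at time $T$. A horizon-free controller needs it to follow a moving estimate, and the average can move only as fast as information is paid for.

The contribution is the resulting horizon-free theory: a strict separation at every such system, its sharp range, and controllers that approach both endpoints. The fixed-horizon constant is derived only as the benchmark.

Section 2 sets out the model. Sections 3 and 4 give a limit experiment and the lower bounds. Section 5 constructs the controller, and Section 6 combines the bounds. A pricing illustration and a discussion follow. Proofs are collected in the Supplementary Material.

## 2 Control model and the two regret constants

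The state $x_t\in\mathbb R^n$ is observed and evolves as
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
$$
where $u_t\in\mathbb R^m$ and the $w_t$ are independent $N(0,I)$. Any known nonsingular noise covariance reduces to this case by a change of coordinates. The pair $\theta=(A,B)$ is unknown and stabilizable. The cost matrices $Q,R\succ0$ are known. A policy $\pi$ chooses $u_t$ from the history and private randomness.

Write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $X_+$ for the positive part of a symmetric matrix. A standard Gaussian matrix has independent $N(0,1)$ entries.

Let $P$ be the stabilizing solution of the Riccati equation, and put
$$
\Psi=R+B^\top PB,\quad K=-\Psi^{-1}B^\top PA,\quad F=A+BK,\quad \Sigma=F\Sigma F^\top+I.
$$
These are smooth functions of $\theta$. Define
$$
\Gamma=PF\Sigma^{1/2},\qquad \gamma=\|\Gamma\|,\qquad r=\frac{\gamma^4}{\|\Gamma\Gamma^\top\|^2},\qquad r_0=\operatorname{rank}\Gamma.
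$$
Since $F=(I+BR^{-1}B^\top P)^{-1}A$, we have $r_0=\operatorname{rank}A$. We assume $A\ne0$. Then $\gamma>0$, and the effective dimension $r$ lies in $[1,r_0]$.

The regret and the input loss are
$$
\mathcal R_T=E\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)-T\operatorname{tr}P,
\qquad
\mathcal L_T=\sum_{t<T}\|\Psi^{1/2}(u_t-Kx_t)\|^2.
$$
Let $\mathcal B$ be the closed ball of radius $\varepsilon$ about a system $\theta_0$. The two local minimax constants at $\theta_0$ are
$$
c_{\rm fix}=\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\ \inf_\pi\ \sup_{\theta\in\mathcal B}\frac{\mathcal R_T}{\sqrt T},
\qquad
c_{\rm free}=\lim_{\varepsilon\downarrow0}\ \inf_\pi\ \limsup_{T\to\infty}\ \sup_{\theta\in\mathcal B}\frac{\mathcal R_T}{\sqrt T}.
$$
They differ only in whether the policy is chosen after or before $T$. In statements about these constants, system quantities are evaluated at $\theta_0$.

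**Proposition 2.1.** *The following hold uniformly over policies and over compact sets of stabilizable systems.*

*(a) If $x_t^\circ$ is the state under the optimal gain with the same noise, then $\sum_{t\le T}\|x_t-x_t^\circ\|^2\le C\mathcal L_T$.*

*(b) $\mathcal R_T\le E\mathcal L_T$. For every $\delta\in(0,1)$ there are $k$ and $C$ such that $\mathcal R_{T+k}\ge(1-\delta)E\mathcal L_T-C$ for all $T$.*

*(c) As $\theta'=(A',B')$ tends to $\theta$,*
$$
K(\theta')-K=-\Psi^{-1}(B'-B)^\top PF+O\big(\|A'+B'K-F\|+\|\theta'-\theta\|^2\big).
$$

These facts are standard, and Section S1.1 verifies them. The derivative in (c) appears in Simchowitz and Foster (2020). It shows that an error in $B$ changes the optimal gain even when the closed loop is known exactly.

## 3 Efficient information under an arbitrary policy

For a grid $0=\tau_0<\tau_1<\dots<\tau_L$, put
$$
h_k=\tau_k-\tau_{k-1},\qquad \omega_k=h_k\tau_{k-1}/\tau_k.
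$$
A bar denotes a weighted running mean, as in $\bar a_k=\tau_k^{-1}\sum_{i\le k}h_ia_i$.

**Proposition 3.1.** *Fix $\nu>0$. Suppose that a sequence of policies $\pi_T$ satisfies*
$$
\limsup_{T\to\infty}\sup_{\theta\in\mathcal B}T^{-1/2}E\mathcal L_{\lfloor\tau_kT\rfloor}\le c\sqrt{\tau_k},\qquad 1\le k\le L.
$$
*Then there are a filtration $(\mathcal H_k)$, adapted matrices $a_k\in\mathbb R^{m\times n}$ and $\Xi_k\succeq0$, and a matrix $a^*=\Theta\Gamma(\theta_0)$ with $\Theta$ Gaussian, such that*
$$
E\sum_{i\le k}h_i\big(\|a_i-a^*\|^2+\operatorname{tr}\Xi_i\big)\le c\sqrt{\tau_k}, \tag{3.1}
$$
$$
p_k:=E\|a^*-E(a^*\mid\mathcal H_k)\|^2=\gamma(\theta_0)^2\,E\operatorname{tr}(\nu I+J_k)^{-1}, \tag{3.2}
$$
*where*
$$
J_k=\sum_{i\le k}h_i\big\{\Xi_i+(a_i-\bar a_k)(a_i-\bar a_k)^\top\big\}.
$$

See Section S1.2 for the proof.

Here $a_k$ is the rescaled gain used in batch $k$, and $a^*$ is the rescaled optimal gain. The matrix $\Xi_k$ is the input covariance left after regression on the state. The matrix $J_k$ is the information about $B$ after adjustment for the unknown closed loop. A constant gain contributes nothing to $J_k$, however wrong that gain is.

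Expanding squares gives two identities:
$$
\sum_{i\le k}h_i\big(\|a_i-a^*\|^2+\operatorname{tr}\Xi_i\big)=\operatorname{tr}J_k+\tau_k\|\bar a_k-a^*\|^2, \tag{3.3}
$$
$$
J_k-J_{k-1}=h_k\Xi_k+\omega_k(a_k-\bar a_{k-1})(a_k-\bar a_{k-1})^\top,\qquad k\ge2. \tag{3.4}
$$
The first charges the controller for information and for the error of its average gain. The second shows that moving the average necessarily creates information.

## 4 Lower bounds without a horizon

**Theorem 4.1.** *At every stabilizable system with $A\neq0$, we have $c_{\rm fix}\ge2m\gamma$ and*
$$
c_{\rm free}\ge\frac3{\sqrt2}\,m\gamma, \tag{4.1}
$$
$$
c_{\rm free}\ge2\sqrt2\,m\gamma\,\{1-3(r_0/m)^{1/3}\}. \tag{4.2}
$$

Section S1.3 contains the proof.

Bound (4.1) applies (3.3) at many times and uses (3.4) to limit how quickly the average gain can improve. Bound (4.2) has a different source. Each useful change of gain informs at most $r_0$ input directions. When $m$ is much larger, almost all information must come from probing that does nothing for regulation.

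## 5 An overshooting controller

### 5.1 One epoch

Let $K_0=K(\theta_0)$, and let $\mathcal B^+$ be the closed ball of radius $2\varepsilon$ about $\theta_0$. For small $\varepsilon$, we have $A\ne0$ on $\mathcal B^+$, and there is a closed ball $\mathcal G$ about $K_0$ with two properties. Its interior contains $K(\mathcal B^+)$. Also, the matrices $A+BK'$ with $\theta\in\mathcal B^+$ and $K'\in\mathcal G$ are uniform contractions in one common norm.

A *design* consists of a grid, a number $\kappa\ge1$, and information targets $\lambda_1,\dots,\lambda_L>0$. Write $\Lambda_k=\sum_{i\le k}\lambda_i$. An epoch of scale $T$ begins with a pilot of $\lceil\sqrt T\rceil$ steps. It continues with $L$ batches, of which the $k$th ends at step $\lceil\tau_kT\rceil$.

Let the $\zeta_t$ be independent $N(0,I_m)$. To *fit* a block of steps, regress $x_{t+1}$ on $(x_t,\zeta_t)$ by least squares. Return zero if the average Gram matrix has an eigenvalue below $1/2$.

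The pilot uses $u_t=K_0x_t+\zeta_t$. Its fit estimates $(A+BK_0,B)$, and hence $\theta$. Project this estimate onto $\mathcal B^+$, and mark quantities evaluated there with a tilde. Put $K_1=\tilde K$ and $s=\tilde\gamma^{1/2}T^{-1/4}$. Batch $k$ proceeds as follows, with terms multiplied by $\omega_1=0$ taken to be zero.

1. Probe only in directions where the change of gain gives too little information:
$$
V_k=s^{-1}\tilde\Psi^{1/2}(K_k-\bar K_{k-1})\tilde\Sigma^{1/2},
\qquad
\Xi_k=h_k^{-1}(\lambda_kI-\omega_kV_kV_k^\top)_+. \tag{5.1}
$$
Apply $u_t=K_kx_t+s\tilde\Psi^{-1/2}\Xi_k^{1/2}\zeta_t$.

2. Fit the batch to obtain $(\hat F_k,\hat G_k)$. Let $\bar F_k$ be the running mean of the $\hat F_i$, and form
$$
X_k=\big[\sqrt{\omega_k}V_k,\ \sqrt{h_k}\,\Xi_k^{1/2}\big],\qquad
Y_k=\sqrt T\big[\sqrt{\omega_k}(\hat F_k-\bar F_{k-1})\tilde\Sigma^{1/2},\ \sqrt{h_k}\,\hat G_k\big].
$$
By (5.1), $M_k=X_kX_k^\top\succeq\lambda_kI$. With a fresh standard Gaussian matrix $N_k$, put
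$$
\beta_k=Y_kX_k^\top M_k^{-1}+N_k(\lambda_k^{-1}I-M_k^{-1})^{1/2}.
$$
The added noise makes the limiting precision exactly $\lambda_kI$.

3. Estimate the plant by
$$
\hat B_k=\frac1{s\sqrt T\,\Lambda_k}\sum_{i\le k}\lambda_i\beta_i\tilde\Psi^{1/2},
\qquad
\hat A_k=\bar F_k-\hat B_k\bar K_k.
$$
Let $\hat K_k$ be the optimal gain for the projection of $(\hat A_k,\hat B_k)$ onto $\mathcal B^+$.

4. Let $K_{k+1}$ be the projection onto $\mathcal G$ of
$$
\bar K_k+\kappa(\hat K_k-\bar K_k).
$$

The choice $\kappa=1$ is certainty equivalence. Larger values move past the estimated optimum, away from the average gain used so far.

Scales are always taken large enough that the matrix multiplying $\zeta_t$ has operator norm at most one. The common contraction then bounds every moment of $x_t$ along any succession of epochs, uniformly in $t$, $\theta\in\mathcal B$ and the design.

### 5.2 Gaussian limit and its value

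Let $Z_1,Z_2,\dots$ be independent standard Gaussian matrices with $m$ rows, independent of an initial matrix $a_1$. Define
$$
\hat a_k=\frac1{\gamma\Lambda_k}\sum_{i\le k}\sqrt{\lambda_i}\,Z_i\Gamma,
\qquad
a_{k+1}=\bar a_k+\kappa(\hat a_k-\bar a_k). \tag{5.2}
$$
Let $\Xi_k$ be as in (5.1) with $V_k=a_k-\bar a_{k-1}$, and put
$$
\Phi_k=E\sum_{i\le k}h_i\big(\|a_i\|^2+\operatorname{tr}\Xi_i\big).
$$

**Proposition 5.1.** *Let $\mathcal L^{(k)}$ be the input loss of an epoch through batch $k$. There is a constant $C_0$, independent of the design, such that*
$$
\limsup_{T\to\infty}\ \sup\ T^{-1/2}E\mathcal L^{(k)}\le C_0+\sup\gamma\Phi_k.
$$
*The first supremum is over $\theta\in\mathcal B$ and initial states obeying the moment bounds above. The second is over $\theta\in\mathcal B$ and laws of $a_1$ with $E\|a_1\|^2\le C_0$.*

The argument is in Section S1.4.

To evaluate the limit, let $\mathcal W=Z_1\Gamma\Gamma^\top Z_1^\top/\gamma^2$. For $j>0$, define
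$$
\chi(\kappa,j)=\frac2j\left\{1+\frac{(\kappa-1)^2}{4\kappa-1}\right\}
+\frac jm\,E\operatorname{tr}\left(I-\frac{2\kappa^2}{(4\kappa-1)j^2}\,\mathcal W\right)_+.
$$
The first term is the cost of errors in the gain. The second is the cost of probing.

**Proposition 5.2.** *Take $\tau_k=\rho^k$ and $\Lambda_k=j\sqrt{\tau_k}$ for $k\ge1$. For every $\delta>0$ there are $\rho\in(1,1+\delta)$ and $C$ such that*
$$
\Phi_k\le C+m\{\chi(\kappa,j)+\delta\}\sqrt{\tau_k}
$$
*for all $k$, all $\theta\in\mathcal B$ and all $a_1$ with $E\|a_1\|^2\le C_0$.*

Section S1.5 gives the calculation.

### 5.3 Removing the horizon

Draw $U$ uniformly from $[0,1]$ and run successive epochs of scales
$$
T_i=T_*\tau_L^{\,i+U},\qquad i=0,1,\dots,
$$
where $T_*$ is a large constant. Random offsets for geometric schedules are familiar from online search (Kao et al. 1996). Here the offset makes it unlikely that a given time falls shortly after a restart.

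**Theorem 5.3.** *We have $c_{\rm fix}\le2m\gamma$, and $c_{\rm free}\le m\gamma\,\chi(\kappa,j)$ for all $\kappa\ge1$ and $j>0$. Moreover,*
$$
\chi(1,\sqrt2)\le2\sqrt2,
\qquad
\chi\Big(\frac52,\frac5{3\sqrt2}\Big)\le\frac3{\sqrt2}+\frac5{6\sqrt2}\sqrt{\frac{m+1}r}.
$$

See Section S1.6.

As $r/m\to\infty$, the second design spends a vanishing share of its regret on added noise. Its own changes of gain supply nearly all the information. In the same limit, $\inf_j\chi(1,j)$ tends to $4/\sqrt3$, which exceeds $3/\sqrt2$. Overshooting is therefore what brings this construction down to the lower bound.

## 6 The price of an unknown horizon

**Theorem 6.1.** *At every stabilizable system with $A\ne0$, we have $c_{\rm fix}=2m\gamma$ and*
$$
\max\left\{\frac3{2\sqrt2},\ \sqrt2\Big[1-3\Big(\frac{r_0}m\Big)^{1/3}\Big]\right\}
\le\frac{c_{\rm free}}{c_{\rm fix}}\le
\min\left\{\sqrt2,\ \frac3{2\sqrt2}+\frac3{10}\sqrt{\frac{m+1}r}\right\}.
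$$
*The infimum of this ratio over all such systems is $3/(2\sqrt2)$, and its supremum is $\sqrt2$.*

Section S1.7 completes the proof.

Thus $c_{\rm free}\sim(3/\sqrt2)m\gamma$ along every sequence of systems with $r/m\to\infty$. Along every sequence with $m/r_0\to\infty$, we have $c_{\rm free}\sim2\sqrt2\,m\gamma$.

## 7 Dynamic pricing illustration

A seller posts prices $u_t\in\mathbb R^m$, observes demand
$$
y_t=A+Bu_t+w_t,\qquad w_t\sim N(0,I_m),
$$
and earns $u_t^\top y_t$. The vector $A\ne0$ and the matrix $B$ are unknown, and $\Psi=-(B+B^\top)/2$ is positive definite. This is the linear demand model of Keskin and Zeevi (2014), with Gaussian noise and unrestricted prices.

The optimal price vector $K$ solves $2\Psi K=A$. With $x_t\equiv1$ and $\Sigma=1$, revenue regret equals $E\mathcal L_T$, so parts (a) and (b) of Proposition 2.1 are immediate. Differentiating $2\Psi K=A$ in the direction $(-\Delta K,\Delta)$ gives $dK=\frac12\Psi^{-1}\Delta^\top K$. Hence part (c) holds with $PF$ replaced by $-K/2$.

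The other proofs use the control dynamics only to bound and average the regressors $x_t$, which are now constant. They apply with $y_t$ as the regression response and with
$$
\Gamma=-K/2,\qquad r=r_0=1.
$$
Therefore $c_{\rm fix}=m\|K\|$. A seller who does not know the horizon has a regret constant at least $6\%$ larger at every instance. As the number of products grows,
$$
c_{\rm free}=\{\sqrt2-O(m^{-1/3})\}\,m\|K\|.
$$

## 8 Discussion and conclusions

Not knowing the horizon has a first-order cost in adaptive linear-quadratic control. The size of that cost depends on how much can be learned from revising the gain. When revisions excite all input directions evenly, the price falls to $3/(2\sqrt2)$. When they excite few directions, it rises to $\sqrt2$.

The theorem does not determine $c_{\rm free}$ exactly at a system of fixed dimensions. There, the upper and lower bounds differ by a factor of at most $4/3$. The limit in $T$ is taken before any limit in dimension, and no burn-in time is given.

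The analysis is local and concerns expected regret. The controller is randomized and is given a fixed small ball containing the plant. The state is observed, and the noise is Gaussian with known covariance. Partial observation would require further work.

---

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Proposition 2.1

We have $x_t-x_t^\circ=\sum_{l<t}F^{t-1-l}B(u_l-Kx_l)$. The powers of $F$ decay geometrically, uniformly on compact sets. Young's convolution inequality gives (a). In particular, $E\|x_T\|^2\le C(1+E\mathcal L_T)$.

For (b), we may assume that the inputs are square integrable, since otherwise the larger side of each inequality is infinite. Completing squares gives
$$
\mathcal R_T=E\mathcal L_T-E\,x_T^\top Px_T.
$$
Let $P_k$ be the $k$th Riccati iterate from zero. The next $k$ steps cost at least $E\,x_T^\top P_kx_T$, so
$$
\mathcal R_{T+k}\ge E\mathcal L_T-C\|P-P_k\|(1+E\mathcal L_T)-k\operatorname{tr}P.
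$$
The iterates increase to $P$, uniformly on compact sets by Dini's theorem. Taking $k$ large proves (b).

For (c), use
$$
P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0.
$$
In the direction $(dA,dB)=(-\Delta K,\Delta)$, we have $dF=B\,dK$. Differentiating the first equation and using the second gives $dP=F^\top(dP)F$, so $dP=0$. Differentiating the second then gives $\Psi\,dK=-\Delta^\top PF$. Finally, with $\Delta=B'-B$,
$$
\theta'-\theta=(-\Delta K,\Delta)+(A'+B'K-F,0).
$$
Taylor's theorem yields (c). ∎

### S1.2 Proof of Proposition 3.1

**Prior and scaling.** A subscript zero denotes evaluation at $\theta_0$. Let $\sqrt\nu\,\Theta$ and $\Omega$ be independent standard Gaussian matrices. Draw the system by
$$
B=B_0-T^{-1/4}\Theta^\top\Psi_0^{1/2},\qquad A+BK_0=F_0+T^{-1/3}\Omega\Sigma_0^{-1/2},
$$
and run $\pi_T$. Then $\theta\to\theta_0$ in probability. By Proposition 2.1(c),
$$
T^{1/4}\Psi_0^{1/2}(K-K_0)\Sigma_0^{1/2}=a^*+o_p(1),\qquad a^*=\Theta\Gamma_0.
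$$
Put $z_t=\Sigma_0^{-1/2}x_t$ and $v_t=T^{1/4}\Psi_0^{1/2}(u_t-K_0x_t)$. On the event $\{\theta\in\mathcal B\}$,
$$
\frac{\mathcal L_{\lfloor\tau_kT\rfloor}}{\sqrt T}=\frac{1+o_p(1)}T\sum_{t<\lfloor\tau_kT\rfloor}\big\|v_t-\{a^*+o_p(1)\}z_t\big\|^2, \tag{S1}
$$
where the $o_p(1)$ terms do not depend on $t$. The left side is $O_p(1)$ by hypothesis.

Let batch $k$ consist of the times $\lfloor\tau_{k-1}T\rfloor\le t<\lfloor\tau_kT\rfloor$. The law of large numbers for $x_t^\circ x_t^{\circ\top}$ is uniform on $\mathcal B$. Together with Proposition 2.1(a), it shows that each batch average of $z_tz_t^\top$ tends to $I$ in probability. Let $a_k$ and $G_k$ be the batch averages of $v_tz_t^\top$ and $v_tv_t^\top$. By (S1), both are $O_p(1)$.

**Posterior.** The observations satisfy
$$
x_{t+1}-A_0x_t-B_0u_t=T^{-1/3}\Omega z_t-T^{-1/2}\Theta^\top v_t+w_t.
$$
The policy contributes no parameter-dependent factor to the likelihood. The posterior after batch $k$ is therefore Gaussian. Write $\hat\Theta_k$ for the posterior mean of $\Theta$. Eliminating $\Omega$ by a Schur complement shows that the columns of $\Theta$ are conditionally independent with precision
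$$
\Pi_k=\nu I+S_{vv}-S_{vz}(T^{-1/3}I+S_{zz})^{-1}S_{vz}^\top.
$$
Here $S_{vz}=T^{-1}\sum_{t<\lfloor\tau_kT\rfloor}v_tz_t^\top$, and $S_{vv}$ and $S_{zz}$ are defined likewise. Hence
$$
\Pi_k=\nu I+\sum_{i\le k}h_iG_i-\tau_k\bar a_k\bar a_k^\top+o_p(1).
$$
Moreover, $\Pi_k^{1/2}(\Theta-\hat\Theta_k)$ is standard Gaussian and independent of $(a_i,G_i,\hat\Theta_i)_{i\le k}$.

**Passage to the limit.** The family $(\Theta,(a_k,G_k,\hat\Theta_k)_{k\le L})$ is tight. Take a subsequential limit in law and keep the same notation. Let $\mathcal H_k$ be generated by $(a_i,G_i,\hat\Theta_i)_{i\le k}$.

The matrix $\Xi_k=G_k-a_ka_k^\top$ is a Schur complement of a limiting Gram matrix, so $\Xi_k\succeq0$. The limit of $\Pi_k$ is $\nu I+J_k$. Weak limits preserve independence. Thus $(\nu I+J_k)^{1/2}(\Theta-\hat\Theta_k)$ is standard Gaussian and independent of $\mathcal H_k$, which gives (3.2).

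The product of (S1) and $\mathbf 1\{\theta\in\mathcal B\}$ converges in law to
$$
\sum_{i\le k}h_i\big(\operatorname{tr}G_i-2\langle a_i,a^*\rangle+\|a^*\|^2\big).
$$
This is the sum in (3.1), and Fatou's lemma bounds its expectation. ∎

### S1.3 Proof of Theorem 4.1

Let $c$ exceed the constant to be bounded, and put $c'=c+m\nu$. By Proposition 2.1(b), Proposition 3.1 applies for some $\varepsilon>0$. For $c_{\rm fix}$ it applies with $L=1$ and $\tau_1=1$. For $c_{\rm free}$ it applies to every grid. It suffices to bound $c'$, because $\nu$ is arbitrary.

Put
$$
j_k=E\operatorname{tr}(\nu I+J_k),\qquad e_k=E\|\bar a_k-a^*\|^2.
$$
Then $e_k-p_k=E\|\bar a_k-E(a^*\mid\mathcal H_k)\|^2\ge0$. For $\tau_k\ge1$, equations (3.1)–(3.3) and the Cauchy–Schwarz inequality give
$$
j_k+\tau_ke_k\le c'\sqrt{\tau_k},\qquad j_kp_k\ge m^2\gamma^2. \tag{S2}
$$
With $L=1$ and $\tau_1=1$, this yields $c'\ge j_1+p_1\ge2m\gamma$, the fixed-horizon bound.

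**Proof of (4.1).** Take $\tau_k=\rho^k$ for $k\ge1$, with $\rho>1$. For $k\ge2$, let $q_k=E\|\bar a_k-\bar a_{k-1}\|^2$. Since $\bar a_k-\bar a_{k-1}=(h_k/\tau_k)(a_k-\bar a_{k-1})$, identity (3.4) gives
$$
q_k\le\frac{\rho-1}{\tau_k}(j_k-j_{k-1}). \tag{S3}
$$
Next,
$$
e_{k-1}-e_k=q_k-2E\langle\bar a_k-\bar a_{k-1},\ \bar a_k-a^*\rangle.
$$
Conditioning on $\mathcal H_k$ replaces $a^*$ by its conditional mean. Therefore
$$
e_{k-1}-e_k\le q_k+2\sqrt{q_k(e_k-p_k)}. \tag{S4}
$$

By (S2) and (S3), the four sequences
$$
j_k/\sqrt{\tau_k},\qquad\sqrt{\tau_k}\,e_k,\qquad\sqrt{\tau_k}\,p_k,\qquad\sqrt{\tau_k}\,q_k
$$
are bounded uniformly in $k$ and $L$. Average them over $2\le k\le L$, and let $L\to\infty$ along a subsequence on which the averages tend to $j,e,p,q$. Shifting the index by one does not change these limits. Rescaling and averaging (S2)–(S4), with Cauchy–Schwarz for the products, gives
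$$
j+e\le c',\qquad jp\ge m^2\gamma^2,
$$
$$
q\le(\rho-1)(1-\rho^{-1/2})j\le2(\sqrt\rho-1)^2j,
\qquad
(\sqrt\rho-1)e\le q+2\sqrt{q(e-p)}.
$$
It follows that $e\le2(\sqrt\rho-1)j+\sqrt{8j(e-p)}$.

Now let $\rho\downarrow1$ along a sequence on which $j,e,p\in[0,c']$ converge. The limits satisfy
$$
e^2\le8j(e-p)\le8je-8m^2\gamma^2.
$$
In particular $e>0$, and
$$
c'\ge j+e\ge\frac98e+\frac{m^2\gamma^2}e\ge\frac3{\sqrt2}\,m\gamma.
$$

**Proof of (4.2).** We may assume that $\delta=(r_0/m)^{1/3}<1/3$. Take
$$
\sigma=1-\delta,\qquad \tau_k=\sigma^{-2k}\ \ (k\ge1),\qquad L=\lceil\delta^{-2}\rceil,
$$
and put $m'=m-(L-1)r_0\ge(1-\delta)m$.

Let $O$ be the orthogonal projector onto the row space of $\Gamma$, so that $a^*O=a^*$. Define
$$
S_k=\nu I+\sum_{i\le k}h_i\{\Xi_i+a_i(I-O)a_i^\top\},\qquad b_k=\frac{E\operatorname{tr}S_k}{\sqrt{\tau_k}}.
$$
Centering reduces a sum of outer products, so
$$
\nu I+J_k\preceq S_k+\sum_{i\le k}h_i(a_i-\bar a_k)O(a_i-\bar a_k)^\top.
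$$
The last sum has rank at most $(k-1)r_0$, because $\sum_{i\le k}h_i(a_i-\bar a_k)=0$. Its kernel contains orthonormal vectors $f_1,\dots,f_{m'}$. Hence
$$
\operatorname{tr}(\nu I+J_k)^{-1}\ge\sum_{l\le m'}\frac1{f_l^\top S_kf_l}\ge\frac{m'^2}{\operatorname{tr}S_k}.
$$
By (3.2) and Jensen's inequality, $p_k\ge\gamma^2m'^2/(b_k\sqrt{\tau_k})$.

We have $\|a_i-a^*\|^2=\|a_iO-a^*\|^2+\|a_i(I-O)\|^2$, and the first term has expectation at least $p_i$. Also $h_i\ge(1-\sigma^2)\tau_i$. Thus (3.1) implies
$$
c'\ge b_k+\gamma^2m'^2(1-\sigma^2)\sum_{i\le k}\frac{\sigma^{k-i}}{b_i}.
$$
Sum over $k\le L$, apply the arithmetic–geometric mean inequality, and use $\sqrt x\ge x$ on $[0,1]$:
$$
Lc'\ge\sum_{i\le L}\left\{b_i+\frac{\gamma^2m'^2(1+\sigma)(1-\sigma^{L-i+1})}{b_i}\right\}
\ge2\gamma m'\sqrt{2-\delta}\,\Big(L-\frac1\delta\Big).
$$
Consequently
$$
c'\ge2\sqrt2\,m\gamma(1-\delta)^2\sqrt{1-\delta/2}\ge2\sqrt2\,m\gamma(1-3\delta).\qquad∎
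$$

### S1.4 Proof of Proposition 5.1

In this proof, $X=O(b_T)$ means that $X/b_T$ is bounded in every $L^q$, uniformly in $\theta\in\mathcal B$ and the initial state.

**Regression within a block.** Condition on the start of a block of length $\ell$. The state is then an autoregression with a contracting matrix $F'$ and a stationary covariance $\Sigma'\succeq I$. Let $\hat\Sigma$ be the block average of $x_tx_t^\top$. Expanding $x_{t+1}x_{t+1}^\top$ shows that
$$
(\hat\Sigma-\Sigma')-F'(\hat\Sigma-\Sigma')F'^\top
$$
is a boundary term of order $1/\ell$ plus averages of martingale differences with bounded moments. With $\varphi_t=(x_t,\zeta_t)$, Burkholder's inequality therefore gives
$$
\frac1\ell\sum\varphi_t\varphi_t^\top=\operatorname{diag}(\Sigma',I)+O(\ell^{-1/2}),
\qquad
\frac1{\sqrt\ell}\sum w_t\varphi_t^\top=O(1). \tag{S5}
$$
The fit returns zero with probability smaller than any power of $1/\ell$, and its error is bounded on that event. Its error is thus $O(\ell^{-1/2})$.

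For the pilot, this gives a parameter error $O(T^{-1/4})$. Define
$$
a_k=s^{-1}\tilde\Psi^{1/2}(K_k-K)\tilde\Sigma^{1/2},\qquad
\hat a_k=s^{-1}\tilde\Psi^{1/2}(\hat K_k-K)\tilde\Sigma^{1/2},
$$
so that $V_k=a_k-\bar a_{k-1}$. The pilot does not depend on the design. We may therefore choose $C_0$, independently of the design, so that $E\|a_1\|^2\le C_0$ and the expected pilot loss is at most $C_0\sqrt T$.

**Linearization.** Put $\beta=s\sqrt TB\tilde\Psi^{-1/2}$ and
$$
\epsilon_k=\sqrt T(\hat F_k-A-BK_k)\tilde\Sigma^{1/2},\qquad
\epsilon_k'=\sqrt T\hat G_k-\beta\,\Xi_k^{1/2}.
$$
Both errors are $O(1)$. The definitions give the exact relation
$$
Y_k=\beta X_k+\mathcal E_k,\qquad
\mathcal E_k=\big[\sqrt{\omega_k}(\epsilon_k-\bar\epsilon_{k-1}),\ \sqrt{h_k}\,\epsilon_k'\big].
$$
Define $Z_k$ by
$$
-\lambda_k^{-1/2}Z_k^\top=\beta_k-\beta=\mathcal E_kX_k^\top M_k^{-1}+N_k(\lambda_k^{-1}I-M_k^{-1})^{1/2}. \tag{S6}
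$$
The operator norm of $X_k^\top M_k^{-1}$ is at most $\lambda_k^{-1/2}$, so $Z_k=O(1)$. Hence $\hat B_k-B=O(T^{-1/4})$. Also
$$
\hat A_k+\hat B_kK-F=(\hat B_k-B)(K-\bar K_k)+T^{-1/2}\bar\epsilon_k\tilde\Sigma^{-1/2}. \tag{S7}
$$

The gains are bounded, the projections are nonexpansive, and $K(\cdot)$ is Lipschitz on $\mathcal B^+$. It follows that $\hat a_k=O(1)$ and, by induction, $a_k=O(1)$. The right side of (S7) is then $O(T^{-1/2})$. The projections in steps 3 and 4 are inactive with probability tending to one. Since $s^2\sqrt T=\tilde\gamma$, Proposition 2.1(c) shows that both equations in (5.2) hold up to $o_p(1)$.

**Limit law.** Consider any sequence of systems and initial states with $T\to\infty$. Pass to a subsequence on which the systems converge and $a_1$ converges in law. In each batch, $\Sigma'-\Sigma\to0$ in probability.

We use the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1). If martingale differences have bounded fourth moments and their average conditional covariance converges in probability to a constant, then their normalized sum is asymptotically normal with that covariance. Apply it to the second sum in (S5), conditionally on the start of each batch. In the limit, $a_1$ and all the matrices $\sqrt{h_k}\epsilon_k$, $\sqrt{h_k}\epsilon_k'$ and $N_k$ are independent, and these last three families are standard Gaussian.

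For $i<k$, corresponding entries of $\bar\epsilon_{k-1}$ and $\epsilon_i$ then have covariance $1/\tau_{k-1}$. The contrasts $\epsilon_k-\bar\epsilon_{k-1}$, $k\ge2$, are therefore mutually uncorrelated, with entry variance $1/h_k+1/\tau_{k-1}=1/\omega_k$. Thus the $\mathcal E_k$ are independent and standard Gaussian, apart from the zero first block of $\mathcal E_1$, which meets a zero block of $X_1$.

By continuous mapping, (5.2) and (S6) hold exactly in the limit. There, $X_k$ depends only on $a_1$ and $(\mathcal E_i,N_i)_{i<k}$. Given those variables, the rows of (S6) are independent centered Gaussians with covariance
$$
M_k^{-1}+(\lambda_k^{-1}I-M_k^{-1})=\lambda_k^{-1}I.
$$
Hence the $Z_k$ are independent standard Gaussian matrices, independent of $a_1$.

Finally, (S5) shows that the loss in batch $k$, divided by $\sqrt T$, differs from $\gamma h_k(\|a_k\|^2+\operatorname{tr}\Xi_k)$ by a term that vanishes in $L^1$. The moment bounds give convergence of expectations. Since the original sequence was arbitrary, the proposition follows. ∎

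### S1.5 Proof of Proposition 5.2

Put $D_k=\hat a_k-\bar a_k$ and $\alpha=1-\kappa(1-1/\rho)$. From (5.2),
$$
D_{k+1}=\alpha D_k+(\hat a_{k+1}-\hat a_k),\qquad
a_{k+1}=\hat a_k+(\kappa-1)D_k,\qquad
V_{k+1}=\kappa D_k.
$$
For $\rho$ close to one, $\alpha^2<\rho^{-1/2}$. Write $D_k=\alpha^{k-1}D_1+D_k^\circ$. After multiplication by $\tau_k^{1/4}$, the first term tends to zero in $L^2$, uniformly in $\theta$ and $a_1$.

Corresponding rows of $\hat a_k$ and $\hat a_l$ have covariance $\Lambda_{\max(k,l)}^{-1}\Gamma^\top\Gamma/\gamma^2$, and different rows are independent. The increments $\hat a_{i+1}-\hat a_i$, $i<k$, are therefore independent of each other and of $\hat a_k$. So $D_k^\circ$ is independent of $\hat a_k$ and has the law of $\sqrt{d_k}\,Z_1\Gamma/\gamma$, where
$$
d_1=0,\qquad d_{k+1}=\alpha^2d_k+\Lambda_k^{-1}-\Lambda_{k+1}^{-1}.
$$
This recursion gives
$$
\sqrt{\tau_k}\,d_k\longrightarrow d=\frac{1-\rho^{-1/2}}{j(\rho^{-1/2}-\alpha^2)}.
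$$

Let $g_k=\sqrt{\tau_{k+1}}-\sqrt{\tau_k}$. For $k\ge1$,
$$
h_{k+1}=(1+\sqrt\rho)\sqrt{\tau_k}\,g_k,\qquad\lambda_{k+1}=jg_k,\qquad\omega_{k+1}=h_{k+1}/\rho.
$$
Also $E\|\hat a_k\|^2=m/\Lambda_k$, and $X\mapsto\operatorname{tr}X_+$ is 1-Lipschitz in the trace norm. Therefore, uniformly in $\theta$ and $a_1$,
$$
\frac{\Phi_{k+1}-\Phi_k}{g_k}\longrightarrow
m(1+\sqrt\rho)\Big\{\frac1j+(\kappa-1)^2d\Big\}
+jE\operatorname{tr}\Big(I-\frac{\kappa^2d(1+\sqrt\rho)}{\rho j}\mathcal W\Big)_+.
$$
As $\rho\downarrow1$, we have $d\to1/\{j(4\kappa-1)\}$. The right side then tends to $m\chi(\kappa,j)$, uniformly in $\theta$ because $E\operatorname{tr}\mathcal W=m$. Fix $\rho$ sufficiently close to one and sum over $k$. The finitely many initial terms contribute the constant $C$. ∎

### S1.6 Proof of Theorem 5.3

**Known horizon.** Take $L=2$, $(\tau_1,\tau_2)=(1,H)$, $(\lambda_1,\lambda_2)=(\sqrt H,1)$ and $\kappa=1$. Then $a_2=\hat a_1$ and $h_k\Xi_k\preceq\lambda_kI$, so
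$$
\Phi_2\le C_0+m+2m\sqrt H.
$$
Run one epoch whose scale is the horizon divided by $H$. Apply Propositions 2.1(b) and 5.1, and let $H\to\infty$ and then $\varepsilon\downarrow0$. This gives $c_{\rm fix}\le2m\gamma$.

**Unknown horizon.** Fix $c>\sup_{\mathcal B}m\gamma\chi(\kappa,j)$. A step $t$ in batch $k\ge2$ satisfies $\tau_kT\le\rho t$, and the loss is nondecreasing in time. Propositions 5.1 and 5.2 therefore give $\rho$ and $C_1$, both independent of $L$, with the following property. For every scale $T\ge T_*(L)$, the first $t$ steps of an epoch have expected loss at most
$$
C_1\sqrt T+c\sqrt t.
$$

Take $\tau_L\ge4$ and use the schedule of Section 5.3. Epoch $i$ has length $\lceil T_{i+1}\rceil$. For large $t$, time $t$ lies in an epoch $i\ge1$, and then $T_i\le t$. Summing over epochs gives
$$
E(\mathcal L_t\mid U)\le c\sqrt t+C_1\sum_{l\le i}\sqrt{T_l}+c\sum_{l<i}\sqrt{2T_{l+1}}
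\le c\sqrt t+(2C_1+3c)\sqrt{T_i}.
$$
Since $U$ is uniform,
$$
E\sum_{l\ge0}\sqrt{T_l}\,\mathbf 1\{T_l\le t\}\le\int_0^t\frac{\sqrt y}{y\log\tau_L}\,dy=\frac{2\sqrt t}{\log\tau_L}.
$$
By Proposition 2.1(b), $c_{\rm free}\le c+2(2C_1+3c)/\log\tau_L$. Let $L\to\infty$, decrease $c$ to its lower limit, and let $\varepsilon\downarrow0$. Continuity of $\gamma\chi$ in $\theta$ gives $c_{\rm free}\le m\gamma\chi(\kappa,j)$.

**The two designs.** The trace in the definition of $\chi$ is at most $m$. Hence $\chi(1,j)\le2/j+j$, which equals $2\sqrt2$ at $j=\sqrt2$.

For $\kappa=5/2$ and $j=5/(3\sqrt2)$, the first term of $\chi$ is $5/(2j)=3/\sqrt2$, and the coefficient of $\mathcal W$ is one. The matrix $\mathcal W$ has mean $I$. Its diagonal entries have variance $2/r$, and its other entries have variance $1/r$. Since $E\operatorname{tr}(I-\mathcal W)=0$,
$$
E\operatorname{tr}(I-\mathcal W)_+=\frac12E\operatorname{tr}|I-\mathcal W|
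\le\frac{\sqrt m}2\big(E\|I-\mathcal W\|^2\big)^{1/2}=\frac m2\sqrt{\frac{m+1}r}.
$$
Multiplying by $j/m$ gives the stated bound. ∎

### S1.7 Proof of Theorem 6.1

The value of $c_{\rm fix}$ and the displayed bounds follow from Theorems 4.1 and 5.3, because $5/(12\sqrt2)<3/10$.

For the infimum, take $m=1$, $A=I_n/2$, $B=(1,0,\dots,0)^\top$, $Q=I_n$ and $R=1$. The coordinates decouple. The matrix $\Gamma$ is diagonal, its last $n-1$ entries are equal and nonzero, and no entry depends on $n$. Thus $r\to\infty$ with $n$, and the ratio tends to $3/(2\sqrt2)$.

For the supremum, take $n=1$, $A=1/2$, $B=(1,\dots,1)$, $Q=1$ and $R=I_m$. Then $r_0=1$, and the ratio tends to $\sqrt2$ as $m\to\infty$. ∎
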